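# The Leading Constant for Proper Distribution-Free Learning of Linear Classifiers Is Strictly Between $d$ and $d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the optimal expected error of a proper learner for linear classifiers in $\mathbf R^d$, given $m$ examples from an arbitrary distribution, lies between $\frac{d+1/275-o(1)}{m}$ and $\frac{d+1-1/(5d+7)}{m}$. The best previous bounds were $\frac{d-o(1)}{m}$ and $\frac{d+1}{m+1}$, so neither has the right leading constant in any dimension. The leading constant becomes exactly $d$ if the learner may be improper, or if the examples have rational coordinates.

**Keywords:** Statistical learning theory, lower bounds, linear classifiers, proper learning.

## 1. Introduction

We study how accurately a linear classifier can be learned from random examples. Let $F_d$ consist of the functions $f_{\mathbf w,b}$, for $\mathbf w\in\mathbf R^d$ and $b\in\mathbf R$, that equal $+$ where $\mathbf w\cdot\mathbf x\ge b$ and $-$ elsewhere. A learner sees $m$ independent draws from an unknown distribution $D$, labeled by an unknown $f\in F_d$. It is *proper* if its hypothesis $h$ always belongs to $F_d$. Its error is the probability that $h$ and $f$ disagree on one more draw from $D$. We write $\mathrm{opt}_d(m)$ for the least error that a proper learner can guarantee for all $D$ and $f$.

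The best bounds known to us are those stated by Long and Long (2020):
$$\frac{d-o(1)}{m}\le \mathrm{opt}_d(m)\le\frac{d+1}{m+1}.\tag{1}$$
The upper bound comes from the support vector machine (Vapnik and Chervonenkis, 1974; Boser et al., 1992). For learners that need not be proper, the known lower bound is $\frac{d/\sqrt e-o(1)}{m}$ (Helmbold and Long, 2012).

One might expect one side of (1) to be tight. We prove that, for every $d\ge1$,
$$\frac{d+\frac1{275}-o(1)}{m}\le \mathrm{opt}_d(m)\le\frac{d+1-\frac1{5d+7}}{m}.$$
We also show that the leading constant for improper learners is exactly $d$, so properness has a cost in the leading term. We do not determine the exact constant for proper learners, and we have not optimized the two fractions.

The lower bound starts from an idea of Long and Long. Suppose that there is a negative point at the right end of the line. Nature, knowing the learner, can put positive points between that point and the learner's threshold, which costs the learner about $1/m$. We make the negative point rare. A learner that wants error $1/m$ must then place a threshold at the right end even when it has seen only positive examples. This leaves it exposed at the left end. There we put two rare points with opposite labels, so close together that a learner that has seen only the negative one cannot separate them. No learner handles both situations with error $(1+o(1))/m$.

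Each end of this construction must be chosen with knowledge of the other. We break the circularity by using the uncountability of $\mathbf R$. This is unavoidable: on a countable domain such as $\mathbf Q^d$, we give a proper learner with error at most $d/m$.

Our results correct two points in (Long and Long, 2020).

* That paper quotes an upper bound of $\frac{d+o(1)}m$ for $d\le2$, citing Blumer and Littlestone (1989) and Haussler et al. (1994). This bound is true for improper learners, but our lower bound shows that it fails for $\mathrm{opt}_d$ as defined. The labels of boundary points matter. For example, a line tangent to the convex hulls of both classes passes through a negative example, and a member of $F_2$ with that boundary misclassifies it.
* That paper passes to $d>1$ by running its one-dimensional adversary independently on $d$ axes. Section 4 explains why this does not work, and uses a different argument. In particular, it supplies a proof of the lower bound in (1).

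**Related work.** Bousquet et al. (2020) proved that the support vector machine has optimal PAC sample complexity up to a constant factor. An arbitrary consistent linear classifier can be worse by a logarithmic factor when $d\ge2$ (Kontorovich and Larsen, 2026). Li et al. (2001) obtained sharp leading constants for specially constructed classes.

We borrow several tools. Placing one-dimensional problems on the coordinate axes goes back to Haussler et al. (1994). Our use of Ramsey's theorem to make a threshold learner depend only on order follows Alon et al. (2019), who studied private learning. The upper bounds count the constraints whose removal changes the solution of a convex program, as in Calafiore and Campi (2005); see Calafiore (2026) for recent work on degenerate programs. They also use perturbation by powers of $\epsilon$ (Charnes, 1952). The improper upper bound follows quickly from these tools. The proper ones need more, because negative examples impose strict inequalities. Singling out the sample point with the largest index in an enumeration is an idea that also appears in Ben-David et al. (2019).

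## 2. Preliminaries and main results

We identify the labels $-,+$ with $-1,1$, and write $[m]=\{1,\dots,m\}$. A *learner* is a randomized map from finite sequences of labeled points of $\mathbf R^d$ to classifiers on $\mathbf R^d$. Appendix B discusses measurability.

For a learner $A$, a distribution $D$ and $f\in F_d$, draw $\mathbf x_1,\dots,\mathbf x_{m+1}$ independently from $D$, and let $h$ be the output of $A$ on the first $m$ points, labeled by $f$. Put
$$\mathrm{er}_{D,f}(A,m)=\Pr\big(h(\mathbf x_{m+1})\ne f(\mathbf x_{m+1})\big),\qquad \mathrm{opt}_d(m)=\inf_{A\text{ proper}}\ \sup_{D,f}\ \mathrm{er}_{D,f}(A,m).$$
Define $\mathrm{opt}^{\mathrm{imp}}_d(m)$ by taking the infimum over all learners. Define $\mathrm{opt}^{\mathbf Q}_d(m)$ by keeping the learner proper and requiring $D(\mathbf Q^d)=1$. Asymptotic notation refers to $m\to\infty$ with $d$ fixed.

**Theorem 1** *For every $d\ge1$,*
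$$\frac{d+\frac1{275}-o(1)}{m}\le \mathrm{opt}_d(m)\le\frac{d+1-\frac1{5d+7}}{m}.$$

The upper bound holds for every $m\geq 1$. It is smaller than the one in (1) once $m\ge(d+1)(5d+7)$.

**Theorem 2** *For every $d\ge 1$, both $\mathrm{opt}^{\mathrm{imp}}_d(m)$ and $\mathrm{opt}^{\mathbf Q}_d(m)$ lie between $\frac{d-o(1)}m$ and $\frac dm$.*

We prove the lower bounds in a form that allows induction on $d$. A *prior* on a finite set $X\subset\mathbf R^d$ is a random pair $(D,f)$ such that $D$ is supported on $X$, and $f$ is one of finitely many classifiers of the form "$+$ if and only if $\mathbf w\cdot\mathbf x\le1$". The *average error* of $A$ is the expectation of $\mathrm{er}_{D,f}(A,m)$ under the prior.

**Definition 3** *A number $\gamma$ is* forceable *in dimension $d$ if there is a sequence $\eta_m\to0$ with the following property. For every $m$ and every finite set $\mathcal A$ of proper learners, some prior gives each member of $\mathcal A$ average error at least $(\gamma-\eta_m)/m$. The number is* strongly forceable *if this holds for finite sets of arbitrary learners, with priors on subsets of $\mathbf Q^d$.*

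For the lower bounds, it suffices to show that in dimension $d$ the number $d+1/275$ is forceable and the number $d$ is strongly forceable. Sections 3 and 4 do this. The upper bounds are proved in Appendix A.

## 3. The $d=1$ case

**Proposition 4** *The number $1+1/275$ is forceable in dimension 1.*

Fix $m\ge4$ and a finite set $\mathcal A$ of proper learners, and let $\ell=m^4$. We first choose the support of the prior.

**Lemma 5** *There are points $\beta<\alpha<0<t_1<\dots<t_\ell<1$ such that the following holds for every $A\in\mathcal A$ and every fixed training sequence of length $m$. Here $h$ is the output of $A$, and probabilities refer to its internal randomness.*

1. *For each $j\le\ell$, if all training points lie in $\{\alpha,t_1,\dots,t_{j-1},1\}$, then*
$$\Pr\big(h(1)=-\text{ and }h(t_j)=+\big)\le m^{-2}.$$
2. *If all training points lie in $\{\beta,t_1,\dots,t_\ell\}$, then*
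$$\Pr\big(h(\beta)=-\text{ and }h(\alpha)=+\big)\le m^{-2}.$$

**Proof** A member of $F_1$ is negative on an open set. Thus, for a fixed learner and training sequence, bounded convergence gives $\Pr(h(x)=-,\ h(x_n)=+)\to0$ whenever $x_n\to x$. It follows that for every finite $V\subset\mathbf R$ and every $x$, there is a positive integer $k$ such that
$$\Pr\big(h(x)=-,\ h(x')=+\big)\le m^{-2}\quad\text{whenever }|x'-x|\le1/k,\tag{2}$$
for all $A\in\mathcal A$ and all training sequences of length $m$ with points in $V$.

Fix $u\in[-2,-1]$. Applying (2) repeatedly with $x=1$, choose *rational* numbers $0<t_1(u)<\dots<t_\ell(u)<1$ for which part 1 holds with $\alpha=u$. Then let $k(u)$ be an integer for which (2) holds with $x=u$ and $V=\{u,t_1(u),\dots,t_\ell(u)\}$.

The tuple $(t_1(u),\dots,t_\ell(u),k(u))$ has only countably many possible values. Hence infinitely many $u\in[-2,-1]$ share one value $(t_1,\dots,t_\ell,k)$. Two of them, $\beta<\alpha$, are within $1/k$ of each other. Part 1 follows from the choices made for $u=\alpha$, and part 2 from those made for $u=\beta$. ∎

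**The prior.** Draw $\Theta$ with density $m^2/\theta^2$ on $[m^2,\infty)$. Given $\Theta$, a draw from the distribution $D_+$ is made as follows. With probability $\frac1{2m}$, return $\alpha$. Otherwise, draw $U$ uniformly from $(0,\Theta)$ and return $t_{\min(\lceil U\rceil,\ell)}$.

Independently of $\Theta$, choose a side.

* **Right**, with probability $7/8$. The distribution $D$ returns $1$ with probability $\frac2m$ and otherwise draws from $D_+$. The target is positive exactly on $(-\infty,t_\ell]$.
* **Left**, with probability $1/8$. The distribution $D$ returns $\beta$ with probability $\frac1{2m}$ and otherwise draws from $D_+$. The target is positive exactly on $[\alpha,\infty)$.

Both targets have the required form, with $w=1/t_\ell$ and $w=1/\alpha$. On either side, the positive examples are exactly the draws from $D_+$.

Fix $A\in\mathcal A$, with output $h$. From now on, probabilities include the draw from the prior.

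**Unseen positive points.** Let $\mathcal H$ consist of the side, the training examples, the values of $U$ used to generate them, and the learner's randomness. It determines $h$. Let $k\le m$ be the number of these values of $U$, and let $M$ be the maximum of these values and $m^2$. By Bayes' rule, the density of $\Theta$ given $\mathcal H$ is $(k+1)M^{k+1}\theta^{-k-2}$ on $[M,\infty)$.

Let $G$ be the event that the test point is generated from a value $U>M+1$. Then
$$\begin{aligned}
\Pr(G\mid\mathcal H)&\ge\Big(1-\frac3m\Big)\int_{M+1}^\infty\Big(1-\frac{M+1}\theta\Big)\frac{(k+1)M^{k+1}}{\theta^{k+2}}\,d\theta\\
&=\Big(1-\frac3m\Big)\frac1{k+2}\Big(\frac M{M+1}\Big)^{k+1}\ \ge\ \frac\kappa m,
\end{aligned}\tag{3}$$
where $\kappa=(1-\frac3m)\frac m{m+2}(1+m^{-2})^{-(m+1)}$. Note that $\kappa\le1-3/m$ and $\kappa\to1$.

**Events that almost force a mistake.** Let $\mathcal M$ be the event that $h$ misclassifies the test point, and define
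$$\begin{aligned}
B_1&=G\cap\{\beta\text{ is not a training point},\ h(1)=-\},\\
B_2&=\{\text{neither }\alpha\text{ nor }1\text{ is a training point},\ h(\beta)=-,\ x_{m+1}=\alpha\}.
\end{aligned}$$
If $G$ holds and $\Theta\le\ell$, the test point is some $t_j$ whose index exceeds that of every $t_i$ in the training sequence. Conditioning on everything except the learner's randomness, and applying part 1 of Lemma 5, gives
$$\Pr(B_1\setminus\mathcal M)\le m^{-2}+\Pr(\Theta>\ell)=2m^{-2}.$$
In the same way, part 2 gives $\Pr(B_2\setminus\mathcal M)\le m^{-2}$. So the event $\mathcal M'=\mathcal M\cup B_1\cup B_2$ satisfies
$$\Pr(\mathcal M)\ge\Pr(\mathcal M')-3m^{-2}.\tag{4}$$

We bound $Y=m\Pr(\mathcal M'\mid\mathcal H)$ in four disjoint situations.

(a) *The side is right and $h(1)=-$.* Here $G$ implies $B_1$, so $Y\ge\kappa$ by (3).

(b) *The side is right and $h(1)=+$.* The point $1$ is misclassified, so $Y\ge2\ge2\kappa$.

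(c) *The side is left, no training example is negative, and $h(1)=-$.* If $h(\beta)=+$, then $\mathcal M'$ contains the disjoint events $G$ and $\{x_{m+1}=\beta\}$. If $h(\beta)=-$, then $h$ is negative on all of $[\beta,1]$, and errs with probability $1-\frac1{2m}$. Either way, $Y\ge\frac32\kappa$.

(d) *The side is left, $\beta$ is a training point, and $\alpha$ is not.* If $h(\beta)=+$, then $x_{m+1}=\beta$ implies $\mathcal M$. If $h(\beta)=-$, then $x_{m+1}=\alpha$ implies $B_2$. Either way, $Y\ge\frac12(1-\frac1{2m})\ge\frac12\kappa$.

**Adding up.** Conditioned on containing no negative example, the training sequence has the same law on both sides: it consists of $m$ draws from $D_+$, with $\Theta$ drawn from its prior. Let $q$ be the probability that $h(1)=-$ under this law.

The probability of seeing no negative example tends to $e^{-2}$ on the right side and to $e^{-1/2}$ on the left side. On the left side, the probability of seeing $\beta$ but not $\alpha$ tends to $e^{-1/2}-e^{-1}$. Combining (a)–(d) with (4),
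$$m\Pr(\mathcal M)\ge\frac78\Big(1+e^{-2}(1-q)\Big)+\frac18\Big(\frac32e^{-1/2}q+\frac12\big(e^{-1/2}-e^{-1}\big)\Big)-o(1),$$
where the $o(1)$ term depends only on $m$. Since $7e^{-2}>\frac32e^{-1/2}$, this expression is smallest at $q=1$. Therefore
$$m\Pr(\mathcal M)\ge\frac78+\frac{e^{-1/2}}4-\frac{e^{-1}}{16}-o(1).$$
The constant is $1.003640\ldots$, which exceeds $1+1/275=1.003636\ldots$. This proves Proposition 4. ∎

**Remark.** The true excess over $1$ is small when $d=1$. Consider the learner that outputs a constant if it sees only one label, and otherwise puts its threshold at the positive example nearest to the negative ones. Suppose that $N$ of $m+1$ examples are negative, and hold out each example in turn. This learner makes at most $\mathbf 1[N\ge1]+\mathbf 1[N=1]$ mistakes. For binomial $N$, the expectation of this count is at most $1+(\frac m{m+2})^m$. Hence $\mathrm{opt}_1(m)\le(1+e^{-2}+o(1))/m$.

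## 4. The $d>1$ case

Adversaries that hide points just beyond the learner's threshold cannot be run independently on several axes, because the examples on one axis tell the learner how finely to work on the others. For instance, the distributions of Long and Long (2020, Section 4) have negative points $2\mathbf e_i$ and positive points $c\,\mathbf e_i$ with $1\le c<2$. Consider the proper learner that predicts $+$ when the sum of the coordinates is at most the largest such sum among its positive examples. On all these distributions its error is at most $1/(m+1)$, whatever $d$ is.

We therefore use Section 3 on one axis only. On each other axis we use a construction whose domain is fixed *before* the learners are known.

**Lemma 6** *There is a sequence $\rho_n\to0$ with the following property. For all $n\ge2$ and $K$, there is an $N$ such that, for any $K$ learners on $\mathbf R$, proper or not, some prior on $[N]$ gives each of them average error at least $(1-\rho_n)/n$ from $n$ examples.*

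**Proof** Consider a learner, a set $X=\{x_1<\dots<x_{n+1}\}\subseteq[N]$, and $i\in[n+1]$. Train the learner on $X\setminus\{x_i\}$ in a uniformly random order, with the points below $x_i$ labeled $+$ and those above labeled $-$. Let $p_i(X)$ be the probability that it predicts $+$ on $x_i$.

Color $X$ by the list of the integers $\lfloor np_i(X)\rfloor$, over all $i$ and all $K$ learners. There are at most $(n+1)^{K(n+1)}$ colors. By Ramsey's theorem (Ramsey, 1930), if $N$ is large enough in terms of $n$ and $K$, there is a set $R\subseteq[N]$ of size $n^3$ whose $(n+1)$-element subsets all have the same color.

Let $D$ be uniform on $R$. Let $f$ be positive exactly on $(-\infty,\theta]$, with $\theta$ uniform on $R$. With probability at least $1-\binom{n+2}2n^{-3}$, the training points, the test point and $\theta$ are distinct. Condition on this and on the set $S=\{s_1<\dots<s_{n+2}\}$ of their values. All assignments of these values to the $n+2$ variables are equally likely.

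Fix one of the learners. For each $i\in[n+1]$, consider two events, each of probability $\frac1{(n+2)(n+1)}$.

* The test point is $s_i$ and $\theta=s_{i+1}$. The learner then errs with probability $1-p_i(S\setminus\{s_{i+1}\})$.
* The test point is $s_{i+1}$ and $\theta=s_i$. The learner then errs with probability $p_i(S\setminus\{s_i\})$.

The two sets have the same color, so these two error probabilities sum to at least $1-1/n$. All $2(n+1)$ events are disjoint. The average error is therefore at least
$$\Big(1-\binom{n+2}2n^{-3}\Big)\frac{1-1/n}{n+2}=\frac{1-O(1/n)}n.\qquad∎$$

**Lemma 7** *If $\gamma>0$ is forceable in dimension $d$, then $\gamma+1$ is forceable in dimension $d+1$. The same holds for strong forceability.*

**Proof** Let $\eta_n$ be the sequence that Definition 3 provides for $\gamma$. Fix a large $m$ and a finite set $\mathcal A$ of learners on $\mathbf R^{d+1}$, which are proper in the case of the first assertion. Put $n=\lceil m/2+m^{2/3}\rceil$, and take $N$ from Lemma 6 with $K=2^m|\mathcal A|$.

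We will choose a prior $\Pi'$ in $\mathbf R^d$ and a prior $\Pi''$ on $[N]$. They are combined as follows. Draw $(D',f')$ and $(D'',f'')$ independently from them, and let $\mathbf w'$ and $w''$ be the weights of the two targets. The distribution $D$ tosses a fair coin, and returns either $(\mathbf x,0)$ with $\mathbf x\sim D'$ or $(\mathbf 0,x)$ with $x\sim D''$. The target has weight vector $(\mathbf w',w'')$, so it agrees with $f'$ on the first part and with $f''$ on the second.

Let $I\subseteq[m]$ be the set of training positions drawn from the first part. Call $I$ *balanced* if $|I|\le n$ and $m-|I|\le n$. By Chebyshev's inequality, $I$ is balanced with probability at least $1-m^{-1/3}$.

*Choice of $\Pi'$.* For each $A\in\mathcal A$, each balanced $I$, and each labeled sequence $S''$ of $m-|I|$ points of $[N]$, define a learner on $\mathbf R^d$. Given $n$ examples, it places the first $|I|$ of them in the positions $I$, and fills the other positions with $S''$, embedding the points as above. It runs $A$ and restricts the output to $\mathbf R^d\times\{0\}$. This learner is proper if $A$ is. There are finitely many such learners, so some prior $\Pi'$ gives each of them average error at least $(\gamma-\eta_n)/n$.

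*Choice of $\Pi''$.* For each $A\in\mathcal A$ and each balanced $I$, define a learner on $\mathbf R$. Given $n$ examples, it places the first $m-|I|$ of them in the positions outside $I$. It uses its own randomness to draw $(D',f')$ from $\Pi'$ and to generate examples from this pair for the positions in $I$. It runs $A$ and restricts the output to the last axis. There are at most $K$ such learners, so Lemma 6 provides a prior $\Pi''$ on $[N]$ that gives each of them average error at least $(1-\rho_n)/n$.

Now run any $A\in\mathcal A$ under the combined prior, and condition on a balanced $I$. If the test point comes from the first part, condition also on the training examples from the second part. The choice of $\Pi'$ shows that the mistake probability is at least $(\gamma-\eta_n)/n$. If the test point comes from the second part, the choice of $\Pi''$ shows that it is at least $(1-\rho_n)/n$. The average error is thus at least
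$$\big(1-m^{-1/3}\big)\frac{\gamma+1-\eta_n-\rho_n}{2n}=\frac{\gamma+1-o(1)}m,$$
and the $o(1)$ term does not depend on $\mathcal A$. If $\Pi'$ uses only rational points, so does the combined prior. ∎

Proposition 4 and Lemma 7 show that $d+1/275$ is forceable in dimension $d$. Lemma 6 shows that $1$ is strongly forceable in dimension 1, so by Lemma 7, $d$ is strongly forceable in dimension $d$. This proves the lower bounds in Theorems 1 and 2.

## Appendix A. Upper bound proofs

### A.1 Setup

Represent an example $(\mathbf x,y)$ by $z=y(\mathbf x,-1)\in\mathbf R^{d+1}$, and the classifier $f_{\mathbf w,b}$ by $u=(\mathbf w,b)$. If $z\cdot u>0$, the example is classified correctly. For any finite sample labeled by a member of $F_d$, slightly decreasing the target's $b$ gives a $u$ with $z\cdot u>0$ for all the examples.

Our learners set aside their first example $z_0$ and work in the $d$-dimensional affine space
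$$H=\{u:z_0\cdot u=1\}.$$
They treat their other $m-1$ examples symmetrically. Let $z_1,\dots,z_m$ be those examples together with the test example. By rescaling, there is a $u^\circ\in H$ with $z_i\cdot u^\circ>0$ for every $i$.

For fixed $z_0,\dots,z_m$, let $\Lambda$ be the sum over $i\in[m]$ of the probability that the learner errs on $z_i$ when $z_i$ is held out. Since $z_1,\dots,z_m$ are exchangeable given $z_0$, the learner's error is $\mathbf E[\Lambda]/m$. We will bound $\Lambda$ for every sample.

**Lemma 8** *Let $K,C_1,\dots,C_m$ be convex subsets of $H$ such that $\bigcap_jC_j$ is nonempty and disjoint from $K$. Then $K$ meets $\bigcap_{j\ne i}C_j$ for at most $d$ indices $i$.*

**Proof** By Helly's theorem, some subfamily of at most $d+1$ of the sets has empty intersection. This subfamily must include $K$, and it must include $C_i$ for every index $i$ in question. ∎

### A.2 Perturbed programs

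For $I\subseteq[m]$, let $v_I$ be the point of least Euclidean norm in $\{u\in H:z_j\cdot u\ge0\text{ for all }j\in I\}$. Its *tight set* is $T_I=\{j\in I:z_j\cdot v_I=0\}$.

For $s\in T_I\cup\{*\}$ and $\epsilon>0$, consider the program
$$\text{minimize }\|u\|\text{ over }u\in H\text{ subject to }\quad z_j\cdot u\ge\begin{cases}\epsilon&\text{if }j=s,\\ \epsilon^2&\text{if }j\in I\setminus\{s\}.\end{cases}\tag{5}$$
The symbol $*$ means that no index is singled out.

**Lemma 9** *There is a curve $P_{I,s}(\epsilon)=v_I+\epsilon\xi+\epsilon^2\zeta$ that solves (5) for all sufficiently small $\epsilon>0$. If $s=*$, then $\xi=0$.*

**Proof** For a large constant $C$ and small $\epsilon$, the point $(1-C\epsilon)v_I+C\epsilon u^\circ$ is feasible. So (5) has a unique solution. It is the least-norm point of the affine subspace of $H$ on which its active constraints hold with equality. After redundant equations are discarded, that point is a linear function of the right-hand sides. Hence the solution is given by one of finitely many curves $v+\epsilon\xi+\epsilon^2\zeta$, all of which have $\xi=0$ if $s=*$.

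The feasibility of these curves, and the order of their norms, are determined by the signs of finitely many polynomials in $\epsilon$. These signs are constant for small $\epsilon>0$, so one curve $P$ is optimal for all small $\epsilon$.

Finally, $P(0)$ satisfies the constraints that define $v_I$. Comparison with the feasible point above gives $\|P(0)\|\le\|v_I\|$. Thus $P(0)=v_I$. ∎

For a curve $P$, let $\tau_j(P)=\inf\{\epsilon>0:z_j\cdot P(\epsilon)\le0\}$, with $\inf\emptyset=\infty$. We have $\tau_j(P_{I,s})>0$ for $j\in I$. Define
$$u_{I,s}=P_{I,s}(\epsilon_{I,s}),\qquad \epsilon_{I,s}=\tfrac12\min\Big(1,\ \min_{j\in I}\tau_j(P_{I,s})\Big).$$

Write $v=v_{[m]}$ and $T=T_{[m]}$, and abbreviate the index set $[m]\setminus\{i\}$ to $-i$. Let $E=\{i:v_{-i}\ne v\}$. Deleting a slack constraint does not change the minimizer, so $E\subseteq T$. For $i\notin E$ we have $T_{-i}=T\setminus\{i\}$. For $s\in T\cup\{*\}$, let
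$$W_s=\{i\in[m]\setminus(E\cup\{s\}):z_i\cdot u_{-i,s}\le0\}.$$

**Lemma 10**

1. *For every $s\in T\cup\{*\}$, $|W_s\setminus T|\le1$.*
2. *$|E|+|W_*\cap T|\le d$.*
3. *For every $s\in T$, $|E\setminus\{s\}|+|W_s|\le d$.*

**Proof** Fix $s$ and put $P=P_{[m],s}$. Deleting constraint $i$ from (5) yields the curve $P_{-i,s}$ if $i\ne s$, and the curve $P_{-s,*}$ if $i=s$. Let $B$ be the set of $i$ for which this curve differs from $P$.

For small $\epsilon>0$, distinct curves take distinct values, so deleting any constraint in $B$ strictly decreases the optimal norm. Lemma 8, with $K=\{u\in H:\|u\|<\|P(\epsilon)\|\}$, gives $|B|\le d$.

Comparing constant terms shows that $E\subseteq B$. Constraints outside $T$ are slack for small $\epsilon$, so $B\subseteq T$.

If $i\in W_s\setminus B$, then $P_{-i,s}=P$, and
$$\tau_i(P)\le\epsilon_{-i,s}<\tau_j(P)\quad\text{for all }j\ne i.$$
At most one index can have this property. So $|W_s\setminus B|\le1$, which proves part 1.

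For part 2, let $s=*$ and $i\in T\setminus B$. Then $z_i\cdot P(\epsilon)=\epsilon^2z_i\cdot\zeta$. This is positive for small $\epsilon>0$, and hence for every $\epsilon>0$. Since $P_{-i,*}=P$, we get $i\notin W_*$. Thus $E$ and $W_*\cap T$ are disjoint subsets of $B$.

For part 3, let $s\in T$. If $s$ were not in $B$, then $P=P_{-s,*}$ would have no linear term. This would give $z_s\cdot P(\epsilon)=O(\epsilon^2)$, contradicting (5). So $s\in B$. The disjoint sets $E\setminus\{s\}$ and $W_s$ are contained in $(B\setminus\{s\})\cup(W_s\setminus B)$, which has at most $(d-1)+1$ elements. ∎

### A.3 The upper bound in Theorem 1

Let $\delta=\frac1{5d+7}$. Given $z_0$ and the examples indexed by $I$, the learner acts as follows.

* If $|T_I|\le d$, it outputs $v_I$ with probability $\delta$, and $u_{I,*}$ otherwise.
* If $|T_I|=d+1$, it outputs $v_I$ with probability $2\delta$. Otherwise it outputs $u_{I,s}$, with $s$ uniform in $T_I$.
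* If $|T_I|\ge d+2$, it outputs $u_{I,s}$, with $s$ uniform in $T_I$.

We show that $\Lambda\le d+1-\delta$. We count every $i\in E$ as a mistake. For $i\notin E$, the output $v_{-i}=v$ can be wrong on $z_i$ only if $i\in T$. Let $t=|T|$.

*Case $t\le d$.* The indices in $T$ contribute at most $d$ to $\Lambda$. By part 1 of Lemma 10, the others contribute at most $1-\delta$.

*Case $t=d+1$.* Holding out an index of $T\setminus E$ leaves a tight set of size $d$. By part 2, the indices in $T$ contribute at most
$$|E|+\delta|T\setminus E|+(1-\delta)|W_*\cap T|\le\delta(d+1)+(1-\delta)d=d+\delta.$$
By part 1, the others contribute at most $1-2\delta$. The total is at most $d+1-\delta$.

*Case $t\ge d+2$.* Put
$$Q_1=|E|+\frac1{t-1}\sum_{s\in T}|W_s\cap T|,\qquad Q_2=\frac1t\sum_{s\in T}|W_s\setminus T|\le1.$$
These bound the contributions from inside and outside $T$ for a learner that always outputs $u_{I,s}$ with $s$ uniform in $T_I$. Since $\sum_{s\in T}|E\setminus\{s\}|=(t-1)|E|$, part 3 gives
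$$Q_1+Q_2\le\frac1{t-1}\sum_{s\in T}\big(|E\setminus\{s\}|+|W_s|\big)\le\frac{dt}{t-1}\le d+1-\frac1{d+1}.$$

If $t\ge d+3$, then $\Lambda\le Q_1+Q_2$, which suffices. If $t=d+2$, the learner outputs $v$ with probability $2\delta$ when an index of $T\setminus E$ is held out. In that case
$$\begin{aligned}
\Lambda&\le(1-2\delta)Q_1+2\delta(d+2)+Q_2\\
&\le(1-2\delta)\Big(d+1-\frac1{d+1}\Big)+2\delta(d+3)=d+1-\delta,
\end{aligned}$$
by the choice of $\delta$. This completes the proof of Theorem 1. ∎

### A.4 The upper bounds in Theorem 2

**Improper learning.** Predict $+$ on $\mathbf x$ if $(\mathbf x,-1)\cdot P_{I,*}(\epsilon)>0$ for all sufficiently small $\epsilon>0$, and predict $-$ otherwise. Let $B$ be the set from the proof of Lemma 10, with $s=*$. If $i\notin B$, then $z_i\cdot P_{-i,*}(\epsilon)\ge\epsilon^2$ for small $\epsilon$, so the prediction on $z_i$ is correct. Hence $\Lambda\le|B|\le d$.

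**Proper learning on a countable domain.** Fix an enumeration of $\mathbf Q^d$; any other countable domain is handled in the same way. The first $k$ points have finitely many labelings by members of $F_d$, and offer finitely many choices of $z_0$. So there are numbers $\epsilon_1\ge\epsilon_2\ge\dots>0$ such that, for every such labeling and choice, some $u\in H$ has $z\cdot u\ge\epsilon_k$ for all $k$ labeled points.

The learner finds the largest index $k$ of a training point in the enumeration, including the point of $z_0$. Let $z^*$ be the corresponding example. Among the $u\in H$ with $z_j\cdot u\ge\epsilon_k$ for all $j\in I$, it minimizes $z^*\cdot u$, and breaks ties by least norm. The feasible polyhedron is nonempty and $z^*\cdot u$ is positive on it, so this rule selects a unique point.

Now let $k$ and $z^*$ refer to the full sample $z_0,\dots,z_m$, and let $\bar u$ be the point that the rule selects for that sample. Put
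$$C_j=\{u\in H:z_j\cdot u\ge\epsilon_k\}.$$
Let $K$ be the set of $u\in H$ for which $(z^*\cdot u,\|u\|)$ is lexicographically smaller than $(z^*\cdot\bar u,\|\bar u\|)$. This set is convex and disjoint from $\bigcap_jC_j$.

Suppose that the learner errs when $z_i$ is held out, and let $u$ be its output, so that $z_i\cdot u\le0$. Since the sequence $\epsilon_k$ is nonincreasing, $u\in\bigcap_{j\ne i}C_j$. There are two possibilities.

* Holding out $z_i$ does not change the largest index. Then $u$ minimizes the same objective as $\bar u$ over a larger set. Also $u\ne\bar u$, because $z_i\cdot\bar u>0$. So $u\in K$.
* Holding out $z_i$ changes the largest index. Then $z_i=z^*$, and $z^*\cdot u\le0<z^*\cdot\bar u$. Again $u\in K$.

Lemma 8 now gives $\Lambda\le d$. This completes the proof of Theorem 2. ∎

## Appendix B. Details on the definition of a learner

As in Long and Long (2020), a learner may draw its randomness $\omega$ from any probability space, and its prediction must be jointly measurable in $\omega$, the training examples and the test point. Our lower bounds use only finitely supported distributions. They need only that the prediction is measurable in $\omega$ for each fixed training sequence and test point.

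Long and Long give the learner a multiset rather than a sequence. The optimal errors are the same in the two models, since a uniformly random ordering of the multiset has the law of the original sequence.

The learners of Appendix A output a constant classifier on inputs that are not linearly separable. The learner for $\mathbf Q^d$ also does so if a training point lies outside $\mathbf Q^d$, and it is Borel measurable because only countably many other inputs exist. For the other two learners, the maps $v_I$, $T_I$, $P_{I,s}$ and $u_{I,s}$ have first-order definitions over the real field. They are therefore semialgebraic, and the resulting predictions are Borel measurable.
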